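# A Short Proof of the Gumbel Law for High-Dimensional Rank Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Feng (2026) proved a Gumbel limit for the maximum of Zhang's rank statistic over split points and weakly dependent coordinates. Its normalization is subcritical, critical or boundary-dominated according to the growth of the dimension. We give a shorter proof that covers all three regimes with the same constants. Cutting the extreme rank labels at their last tie replaces the complex-analytic study of the endpoint singularity by a real change of measure. One occupation-time argument then shows, in every regime, that the scan tail is a density multiplied by a drift.

## 1 Introduction

Rank methods for change-point problems go back at least to Pettitt (1979). Zhang (2006) introduced a two-sample rank statistic of likelihood-ratio type that puts heavy weight on the extreme ranks. Zhao and Feng (2026) scan this statistic over split points and coordinates. Their central result, Theorem 2.3 of that paper, is an explicit Gumbel law for the maximum at every polynomial dimension.

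The difficulty is that a long run of equal labels at the extreme ranks can compete with the Gaussian fluctuation of the remaining ranks. The original proof is the only one we know. It continues the endpoint transform to complex parameters, constructs high-order corrections and inverts an oscillatory integral. It also treats the scan separately in each regime, using exponential moments and joint tails at pairs of splits.

Other approaches to high excursions include the change of measure of Siegmund and Yakir (2000) and the sojourn method of Berman (1982). We use the latter. For processes that jump in one direction only, the relation between exceedance rate, density and drift is familiar from the clumping heuristic of Aldous (1989) and from the level-crossing results of Borovkov and Last (2008).

Our proof makes three simplifications.

(i) We cut each extreme block at the last time its two labels are equally frequent. A time-reversed Markov chain gives the weight of each cutting time directly, using real parameters only.

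(ii) We integrate over the split before computing a density. The result is a mixture of the same form as the critical calibration, so one computation treats both.

(iii) We pass from the density to the scan by an occupation identity. This step needs only second moments and no joint tail estimate.

We keep several ideas of Zhao and Feng: the division into Bernoulli ends and a Gaussian middle, the Bellman and transport equations with their forward chain, the logit form (A.2), the inequality (C.3), and the Poisson reduction by Gaussian Hölder inequalities. None of their lemmas is assumed. Apart from textbook tools, we use three published results, each stated where it is needed.

Section 2 states the theorem and Section 3 concludes. Appendices A–E contain the proof.

**Notation.** Put $N=\log n$ and $v=t(1-t)$. The Bernoulli relative entropy is
$$h_t(x)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t},$$
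abbreviated to $h$. The index $c$ takes the values $\pm1/2$, also written $\pm$. Positive constants $C$ and $\kappa$ may change from line to line.

## 2 High-dimensional model and analytic calibration

### 2.1 Model and standardized scan

Let $(X_{i1},\ldots,X_{ip})$, $1\le i\le n$, be iid vectors with continuous margins $F_j$. In coordinate $j$, let $C_{kl}$ count the first $k$ observations whose pooled rank is at most $l$. Zhang's statistic at split $k$ is a constant minus $T_{n,k}/n$, where
$$T_{n,k}=\sum_{l=1}^{n-1}\frac{n\{l\,h_{k/n}(C_{kl}/l)+(n-l)h_{k/n}((k-C_{kl})/(n-l))\}}{(l-1/2)(n-l+1/2)}.$$
Fix $0<\eta<1/2$ and define
$$\mathcal M_{j,n}=\max_{n\eta\le k\le n(1-\eta)}\frac{T_{n,k}-\mathbb ET_{n,k}}{\sqrt{\operatorname{Var}T_{n,k}}},\qquad S_{\max,n,p}=\max_{j\le p}\mathcal M_{j,n}.$$

**Assumption 2.1.** The normal scores $\Phi^{-1}\{F_j(X_{ij})\}$ of a row are jointly Gaussian with correlations $\rho_{j\ell}$, and $\max_{j\ne\ell}|\rho_{j\ell}|\le\rho_\star<1$. There is a symmetric, reflexive neighbor relation in which each index has at most $D_p=p^{o(1)}$ neighbors, and
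$$\delta_p=\max_j\sum_{\ell\text{ not a neighbor of }j}|\rho_{j\ell}|=o(1/\log p).$$

These are parts (i) and (iii) of Zhao and Feng's assumption. Their part (ii) is not needed.

### 2.2 Deterministic inputs

We restate their constants. Let $b(t)$ be the largest number such that
$$b(t)\int_0^\infty h_t\Big(\frac1s\int_0^sf\Big)ds\le\int_0^\infty h_t(f(s))\,ds$$
for all measurable $f:[0,\infty)\to[0,1]$. Put $b=\min_{[\eta,1-\eta]}b(t)$ and $\lambda(\vartheta)=(1-\sqrt{1-4\vartheta})/2$. Define functions $u,g,A_c$ of $x$ by
$$u'=\frac{\vartheta u(1-u)h'}{x-u},\qquad g=(1-\vartheta)h-h_{u(x)}(x),\qquad(\log A_c)'=\frac{u'-\lambda-2\vartheta ch}{2(x-u)}-\frac{\vartheta h'}2,\tag{1}$$
with $u(t)=t$, $u'(t)=\lambda(\vartheta)$ and $A_c(t)=1$. The last equation is their transport equation after substituting $g''=u'/\{u(1-u)\}$.

Let $x_l$ be the mean of the first $l$ terms of an iid Bernoulli$(t)$ sequence. Set
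$$T_l^c=\sum_{k\le l}\frac{k\,h(x_k)}{k+c},\qquad W_l=l^{-\lambda/2}A_c(x_l)e^{lg(x_l)},\qquad K_c(t,\vartheta)=\lim_{l\to\infty}\mathbb E\,e^{\vartheta T_l^c}W_l$$
for $0<\vartheta<b(t)$. With $\Phi_l=l\,h(x_l)$ and Euler's constant $\gamma_{\rm E}$, put
$$m_0(t)=\gamma_{\rm E}+2\log2-1+\sum_{c,l}\frac{\mathbb E\Phi_l-1/2}{l+c},$$
$$v_0(t)=2\gamma_{\rm E}+1-\frac{\pi^2}6+\sum_{c,k,l}\Big\{\frac{\operatorname{Cov}(\Phi_k,\Phi_l)}{(k+c)(l+c)}-\frac1{2(k\vee l)^2}\Big\},$$
$$d(t,y)=m_0(t)+\frac{y-1}4v_0(t),\qquad\Theta(\vartheta,y)=(1-4\vartheta)^{1/4}\int_\eta^{1-\eta}K_-K_+e^{-\vartheta d(t,y)}\frac{dt}v.$$

If $b=1/4$, set $y_*=\gamma_*=\infty$. Otherwise set $y_*=\lambda'(b)$ and $\gamma_*=by_*-\lambda(b)$, and evaluate the following quantities at $(t,\vartheta)=(\eta,b)$. Let $r$ solve $sr'(s)=u(r)-r$ with $r(1)=1/2$, and put
$$\mathcal J=\int_0^\infty h(r)\,ds,\qquad\mathcal D=\int_0^\infty\{t(1-r)h'(r)-(r-t)\}\,ds.$$
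Only $\mathcal D/\mathcal J$ enters the theorem, so the normalization of $r$ is immaterial. Further put
$$\alpha_c=\frac{1-\lambda(b)}2-bc\,h(1),\quad A_c^*=\lim_{x\uparrow1}\frac{A_c(x)\sqrt{1-x}}{h'(x)^{\alpha_c/b-1/2}},\quad C_U=\lim_{x\uparrow1}\frac{\partial_\vartheta u(x)}{h'(x)^{1/b}},$$
$$Q_c=\frac{bA_c^*}{\sqrt{2\pi}\,C_U^{\alpha_c}}\exp\Big\{bc\,h(1)\frac{\Gamma'(1+c)}{\Gamma(1+c)}\Big\}.$$
According as $\alpha_c$ is positive, zero or negative, let $(P_c,\beta_c)$ equal $(Q_c\Gamma(\alpha_c),1/2)$, $(2Q_c/3,3/2)$ or $(K_c(\eta,b-),0)$. With $\alpha=\sum_c(\alpha_c\vee0)$ and $\beta=\beta_-+\beta_+$, define
$$w_y(z)=\frac{2(1-4b)^{1/4}P_-P_+e^{-bd(\eta,y)}}{\eta(1-\eta)b'(\eta)\Gamma(\alpha)}\,z^{\alpha-2}(\log z)^\beta.$$

Let $\mu$ be any locally finite positive measure on $[0,\infty)$ that has a density asymptotic to $w_{y_*}$ at infinity and, if $\alpha<1$, has total mass $\Theta(b,y_*)$. The measure chosen by Zhao and Feng is of this kind. Finally, put
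$$\mathfrak g_N(z)=\frac{Ne^{-(z-N)^2/(4z)}}{2\sqrt\pi\,z^{3/2}}\mathbf 1(z>0),\qquad\mathfrak m(y)=\begin{cases}y-1,&y\le y_*,\\y_*-1-(y-y_*)\mathcal D/\mathcal J,&y>y_*.\end{cases}$$

### 2.3 Asymptotic null distribution

Write $\gamma_n=(\log p)/N$ and
$$\zeta_n=b\wedge\frac{1-(\sqrt{\gamma_n}+\sqrt{1+\gamma_n})^{-4}}4,\qquad y_n=\frac{\gamma_n+\lambda(\zeta_n)}{\zeta_n}.$$
In this notation, the three tail factors of Zhao and Feng are
$$\mathcal C_{n,p}=\begin{cases}pN\,\mathfrak m(y_n)\,\Theta(\zeta_n,y_n)\,\mathfrak g_N(Ny_n),&\gamma_n<\gamma_*-N^{-1/4},\\pN\,\mathfrak m(y_*)\int e^{-bz}\mathfrak g_N(Ny_n-z)\,\mu(dz),&|\gamma_n-\gamma_*|\le N^{-1/4},\\N\,\mathfrak m(y_n)\,w_{y_n}(Ny_n-Ny_*),&\gamma_n>\gamma_*+N^{-1/4}.\end{cases}\tag{2}$$
Set $\mathfrak a_{n,p}=1/(\zeta_n\sqrt{2N})$ and $\mathfrak b_{n,p}=(y_n-1)\sqrt{N/2}+\mathfrak a_{n,p}\log\mathcal C_{n,p}$.

**Theorem 2.2** (Zhao and Feng, 2026, Theorem 2.3). *Let Assumption 2.1 hold, and let $n\to\infty$ with $\gamma_n$ in a compact subset of $(0,\infty)$. For every real $x$,*
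$$\mathbb P\{S_{\max,n,p}\le\mathfrak b_{n,p}+\mathfrak a_{n,p}x\}\to\exp(-e^{-x}).$$

The proof shows that each line of (2) is asymptotic to $pN\mathfrak m\varrho$. Here $\varrho$ is a fixed-split density integrated over the split, and $-\mathfrak m$ is the drift of the statistic at a high level.

## 3 Conclusion

The three regimes differ only in how the fixed-split density is evaluated and in the value of one drift. The argument is asymptotic and gives no rate of convergence. The results of Zhao and Feng on the sum scan, its joint law with the maximum, and segmentation are separate theorems and are not reproved here.

## Appendix A. The entropy Hardy threshold

Write $\bar x=1-x$, $q=h'(x)$ and $\chi=h'(u(x))$. Equation (1) gives $g'=\chi$, and hence
$$\vartheta h(x)+g(x)+(\xi-x)g'(x)=h(\xi)-h_{u(x)}(\xi),\qquad0\le\xi\le1.\tag{A.1}$$

The graph of $u$ is the curve along which the system $\dot x=u-x$, $\dot u=-\vartheta u(1-u)h'(x)$ approaches $(t,t)$ at rate $1-\lambda>1/2$. In the coordinates $(x,(u-t)/(x-t))$ it is the stable manifold of a hyperbolic saddle. Thus $u$ is smooth in $(x,t,\vartheta)$, increasing in $x$, and strictly between $t$ and $x$ until it meets the diagonal again. For $x>t$,
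$$\frac{d\chi}{dq}=\vartheta F_t(q,\chi),\qquad F_t=\frac{qx\bar x}{x-u}=q\Big\{\frac1{e^{q-\chi}-1}+\frac{1-t}{1-t+te^q}\Big\}.\tag{A.2}$$

**Lemma A.1.**

*(i) The function $b(t)$ is continuous and $0<b(t)\le1/4$. For $\vartheta<b(t)$, $u$ maps $[0,1]$ into $(0,1)$. For fixed $\vartheta<\vartheta'$, $g_{\vartheta'}-g_\vartheta\ge\kappa(x-t)^2$ where both are defined.*

*(ii) Suppose $b<1/4$. Then $b'(\eta)>0$, and $b(t)>b$ on $(\eta,1-\eta)$. For $(t,\vartheta)$ near $(\eta,b)$, $u$ maps $[0,3/4]$ into $(0,1)$.*

*(iii) Suppose $b<1/4$, $t$ is near $\eta$ and $\vartheta=b(t)$. Then $\varphi=(x-u)/\bar x$ equals $\vartheta q+O(1)$ and has two bounded $q$-derivatives, uniformly on $q\ge\kappa$. Define $r$ and $\mathcal J_t$ at $(t,b(t))$ as in Section 2.2, and let $s(x)$ be the inverse of $r$. Then $\mathcal J_t=\mathcal J+O(|t-\eta|)$ and, at $t=\eta$,*
$$C_U=\mathcal J\lim_{x\uparrow1}q^{-1/b}/s(x)\in(0,\infty).$$

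*Proof.* Say that the branch $x>t$ has *contact* if $u(x_0)=x_0$ for some $t<x_0<1$. Call it *strict* if it has no contact and $u(1)<1$. Both properties are open in $(t,\vartheta)$, because the orbit crosses the diagonal transversally and $h'$ is integrable.

The function $F_t$ increases in $\chi$ and decreases in $t$. Suppose the branch $\tilde\chi$ at $(t',\vartheta')$ has no contact, $t\ge t'$ and $\vartheta<\vartheta'$. Comparison in (A.2) gives $\chi\le(\vartheta/\vartheta')\tilde\chi\le(\vartheta/\vartheta')q$. Then $F_t$ is integrable in $q$, so the branch at $(t,\vartheta)$ is strict. The same comparison gives the inequality for $g$.

Hence there is a nondecreasing threshold $b_+(t)\le1/4$, with strictness below it and contact above it. By openness it is continuous. The branch $x<t$ has threshold $b_+(1-t)$.

Suppose both branches are strict, and let $x(s)=s^{-1}\int_0^sf$. By (A.1), $\{sg(x(s))\}'\le h(f)-\vartheta h(x)$. Since $g$ is bounded and nonnegative, integration gives $\vartheta\le b(t)$.

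Suppose instead that there is contact at $x_0$. Take $f=x_0$ on $(0,1]$ and $f=u(x(s))$ afterwards. Then equality holds throughout and $sg(x(s))=O(s^{2\lambda-1})\to0$, so $\vartheta\ge b(t)$.

Hardy's inequality, with its sharp constant 4, gives $v/2\le b(t)\le1/4$. Therefore $b(t)=b_+(t)\wedge b_+(1-t)$, which proves (i).

At $\vartheta=b_+(t)<1/4$, openness excludes both contact and strictness, so $u(1)=1$. Integrate $u'=\vartheta qu(1+1/\varphi)$ over $[x,1]$, using $\int_x^1h'=\bar x\{q+O(1)\}$. For large $q$ this gives in turn $\varphi\ge\kappa q$, $\varphi\le Cq$ and $\varphi=\vartheta q+O(1)$. The derivative bounds follow from
$$d\varphi/dq=x(1+1/\varphi)(\varphi-\vartheta qu).$$

Let $\delta=\chi_t-\chi_\eta$ be the difference of two such critical solutions, as functions of $q$. Then $\delta'=B\delta+E$, where $B$ is an average of $b\,\partial_\chi F_\eta$ and
$$E=\{b_+(t)-b\}F_t(q,\chi_t)+b(F_t-F_\eta)(q,\chi_t).$$
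For $q\ge1$ we have $e^{q-\chi}=x(1+\varphi)/u\asymp q$, so $B\asymp1$ and $F_t\asymp1$. Near zero, $qB$ is close to $\lambda/(1-\lambda)<1$. With $I(q)=\exp(-\int_1^qB)$, the product $I\delta$ vanishes at both ends, so $\int_0^\infty IE=0$. Dividing by $t-\eta$ and using dominated convergence gives
$$b_+'(\eta)=-b\int I\,\partial_tF\Big/\int IF>0.$$
With monotonicity this proves (ii). It also gives $\delta=-I^{-1}\int_q^\infty IE=O(|t-\eta|)$ uniformly on $q\ge\kappa$.

Put $G(x)=s(x)^{-1}\int_0^{s(x)}h(r)$. Differentiating (A.1) in $\vartheta$ and setting $\xi=u(x)$ gives $\partial_\vartheta g+(u-x)\partial_\vartheta g'=-h$. Integration along $r$ yields
$$G+(u-x)G'=h,\qquad G+\partial_\vartheta g=\mathcal J_t/s.\tag{A.3}$$
Moreover $d\log s/dq=-F_t/q=-1/(\vartheta q)+O(q^{-2})$, and this derivative has relative change $O(|t-\eta|)$. So, on $x\ge1/2$, $s$ changes by $O(|t-\eta|)$ uniformly as a function of $q$. Now $G(1/2)=h(1/2)+\int_{1/2}^1sh'\,dx$ and (A.3) give the bound on $\mathcal J_t$. Finally,
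$$\partial_\vartheta u=u(1-u)\frac{\partial_\vartheta g+h}{x-u}\sim\frac{\mathcal J}{s}\qquad(x\uparrow1).\qquad\square$$

## Appendix B. The endpoint transform

Put $m=\lfloor n^{1/4}\rfloor$, $Z_l=(x_l-t)\sqrt{l/v}$ and
$$\widehat W_m=m^{-\lambda/2}e^{\lambda Z_m^2/2}\mathbf 1(|Z_m|\le N^2).$$

### B.1 The forward chain

In the *free* setting, $(t,\vartheta)$ ranges over a compact subset of $\{0<\vartheta<b(t)\}$. In the *killed* setting, $b<1/4$, $(t,\vartheta)$ is near $(\eta,b)$, and a path started at time $l$ is killed if $x_k\ge1/2$ for some $k>l$. We start from $x_l=1/2$, or from $l=1$ (with $x_1=0$ in the killed setting). Define
$$H_{l,k}=W_l^{-1}\,\mathbb E\big[e^{\vartheta(T_k^c-T_l^c)}W_k;\ \text{not killed by time }k\bigm|x_l\big].$$

**Lemma B.1.** *In both settings $H_{l,k}\le C$. As $k-l\to\infty$, it converges uniformly to a limit $H_l\ge\kappa$ that is continuous in $(t,\vartheta)$. In the killed setting, $H_l\to1-2u(1/2)$ as $l\to\infty$. Uniformly for $l\le N^2$, replacing $W_m$ by $\widehat W_m$ changes $H_{l,m}$ by $o(1)$.*

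*Proof.* From $x_k=x$, give the next label $\xi$ the weight
$$t^\xi(1-t)^{1-\xi}e^{\vartheta(T_{k+1}^c-T_k^c)}W_{k+1}/W_k.$$
By (A.1), this is $u^\xi(1-u)^{1-\xi}e^{\varepsilon_\xi}$ with $\varepsilon_\xi=O(k^{-1}\log(k+1))$, because $h'$, $g''$ and $(\log A_c)'$ have at most logarithmic singularities. For $x$ in a compact subset of $(0,1)$,
$$k\varepsilon_\xi=-\tfrac\lambda2-\vartheta ch+(\xi-x)\{\vartheta h'+(\log A_c)'\}+\tfrac12g''(\xi-x)^2+O(1/k).$$
By (1), the leading term has mean zero under Bernoulli$(u)$. So on such a set the sum $R_k$ of the two weights is $1+O(k^{-2})$.

Dividing the weights by $R_k$ defines a Markov chain. Under it, $H_{l,k}$ is the expectation of $\prod_{l\le i<k}R_i$ on survival. Both labels have probability at least $\kappa$. Thus, for small $\delta$, the last time $k_1$ at which $x_k\notin[\delta,1-\delta]$ (zero if there is none) has an exponential tail, uniformly in $l$. Also
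$$\sum_{i\ge k}|\log R_i|\le C/k+C\log^2(1+k_1)\mathbf 1(k_1\ge k).$$
The products are therefore bounded in $L^2$ and converge uniformly, with a limit that tends to one as $l\to\infty$.

Below $1/2$ the success probability is at most $u(1/2)+o(1)<1/2$. Killing after more than $i$ steps therefore has probability $O(e^{-\kappa i})$. As $l\to\infty$, the survival probability tends to the probability $1-2u(1/2)$ that a simple walk with upward probability $u(1/2)$ stays negative.

Comparison with a slightly larger $\vartheta$, using Lemma A.1(i), shows that
$$\text{paths with }|x_k-t|\ge\delta\text{ contribute at most }Ck^Ce^{Cl-\kappa k\delta^2}\text{ to }H_{l,k}.\tag{B.1}$$
This removes $|Z_m|>N^2$. On the remaining paths $\widehat W_m/W_m\to1$ uniformly, since $g''(t)=\lambda/v$. $\square$

### B.2 Decomposition at the last tie

Let $L$ be the last $l\le m$ with $x_l=1/2$, or zero if there is none. In the killed setting, define
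$$K_c^{(l)}=\mathbb E[e^{\vartheta T_l^c}W_l;\,x_l=1/2]\,H_l\quad(l=2,4,\ldots),\qquad K_c^{(0)}=\mathbb E[e^{\vartheta T_1^c}W_1;\,x_1=0]\,H_1.$$
By Lemma B.1, $\mathbb E[e^{\vartheta T_m^c}\widehat W_m;L=l]\sim K_c^{(l)}$ uniformly for $l\le N^2$. For $\vartheta<b(t)$, (B.1) and dominated convergence give $K_c=\sum_lK_c^{(l)}$.

**Proposition B.2.** *Let $k_c(l)=K_c^{(l)}(\eta,b)$. Then*
$$k_c(l)\sim2\mathcal JQ_c(\mathcal Jl)^{\alpha_c-1}\sqrt{\log l}.\tag{B.2}$$
*For small $|\tau|$ and $|\epsilon|$ with $\tau l\ge-1$,*
$$K_c^{(l)}(\eta+\tau,b+\epsilon)\le Ck_c(l)\exp\{(\epsilon\mathcal J+C\epsilon^2-\kappa\tau)l\}.\tag{B.3}$$
*There is a constant $\sigma^2$ such that, if $\tau,\epsilon\to0$ and $(|\tau|+\epsilon^2)l=O(1)$, then*
$$K_c^{(l)}(\eta+\tau,b+\epsilon)\sim k_c(l)\exp\{(\epsilon\mathcal J+\sigma^2\epsilon^2/2-b'(\eta)\mathcal J\tau)l\}.\tag{B.4}$$

*Proof.* For bounded $l$ the last two assertions follow from continuity, so let $l$ be large. Evaluate $u,g,A_c,\lambda,\alpha_c$ at $(t,\vartheta_0)$, where $\vartheta_0=b(t)$.

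*Step 1: a backward chain.* We compare $\Lambda_\vartheta(k,x)=\mathbb E(e^{\vartheta T_k^c}\mid x_k=x)$ with
$$\tilde\Lambda(k,x)=k^{-\vartheta_0ch(1)}\tilde A(x)e^{kf(x)},\qquad f=h-g,\qquad\tilde A=\frac{\sqrt{2\pi x\bar x}\;s^{-\alpha_c}}{(x-u)A_c}.$$
At $x=1$ we have $f(1)=\vartheta_0h(1)$, and we use $\tilde A(k/(k+1))$ as the amplitude. Equation (1) gives
$$f'=\log\frac{x(1+\varphi)}u,\qquad(\log\tilde A)'=\frac12\Big(\log\frac x\varphi\Big)'+\frac{\vartheta_0h'}2-\vartheta_0c\,\frac{h(1)-h}{x-u}.\tag{B.5}$$

The last fraction is bounded near $x=1$. Hence $\sqrt q\,\tilde A$ converges, uniformly in $t$, to a positive limit $\tilde A_*$. By Lemma A.1(iii), $A_c^*$ exists, and at $t=\eta$
$$\tilde A_*=\sqrt{2\pi}\,(C_U/\mathcal J)^{\alpha_c}/(bA_c^*).\tag{B.6}$$
The same lemma gives, on $q\ge\kappa$,
$$|f''|+|(\log\tilde A)'|\le C/(q\bar x),\qquad|f'''|+|(\log\tilde A)''|\le C/(q\bar x^2).$$

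Let $j=k\bar x\ge1$ be the number of zeros, so that $q\asymp1+\log(k/j)$ and $1-u\asymp qj/k$. Removing the last label $\xi$ leads to $x_{k-1}=x+(x-\xi)/(k-1)$. Give this step the weight
$$x^\xi\bar x^{1-\xi}e^{\vartheta_0kh(x)/(k+c)}\,\tilde\Lambda(k-1,x_{k-1})/\tilde\Lambda(k,x).$$
By (A.1) and Taylor's formula, it equals $u^\xi(1-u)^{1-\xi}\exp(E_\xi/k+E'_\xi)$, where
$$E_\xi=\tfrac12f''(x-\xi)^2+(x-\xi)(\log\tilde A)'+\vartheta_0c\{h(1)-h\},$$
$$E_1=O(1),\quad E_1'=O(k^{-2}),\quad E_0/k=O(1/(qj)),\quad E_0'=O(1/(qj^2)).$$
When $j=1$, the last bound follows by integrating $|f'(1-a)-f'(x)|\le Cq^{-1}\log(\bar x/a)$ over $0<a<\bar x$.

Under Bernoulli$(u)$,
$$\mathbb E(x-\xi)^2=x\bar x-(x-u)(1-2x),\qquad g''\,\mathbb E(x-\xi)^2=u'+\vartheta_0h'(x-u).$$
Together with (B.5), these give $\mathbb EE_\xi=0$. So the sum $R_k$ of the weights and the normalized probability $\pi_k$ of removing a zero satisfy
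$$R_k=1+O(1/(kj)),\qquad\pi_k=1-u+O(1/k).$$
Since $qj\ge\kappa\log k$, we have $\pi_k\ge(1+\kappa q)j/k$ once $k$ exceeds a constant $k_*$.

*Step 2: stopping.* Fix $x^\circ$ with $u(1/2)<x^\circ<1/2$. Run the normalized chain backwards from $(l,1/2)$. Stop at the first index $k_0$ at which $x_k=1$, $x_k<x^\circ$ or $k=k_*$. The sums below run over $k_0<k\le l$.

The process $\bar x_k$ has conditional mean decrement at least $\kappa\bar x_k/k$, so $\mathbb E\sum\bar x_k/k\le C$. Each value of $j$ is left at most once, so
$$\mathbb E\sum q_k/k\le C\,\mathbb E\sum\pi_k/j_k\le C\log l.$$
For every $M$ we have $1\le q/M+C_M\bar x$. It follows that $\mathbb E\log(l/k_0)=o(\log l)$, and therefore
$$\log k_0/\log l\to1\quad\text{in probability}.\tag{B.7}$$

Let $\Sigma=\sum\pi_kj_k^{-3/2}$. The conditional mean of its remaining part never exceeds $\sum_jj^{-3/2}<3$, so $\mathbb E\Sigma^i\le3^ii!$. Since $q\sqrt j\ge\kappa\log k$,
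$$|\log R_k|\le C\pi_kj_k^{-3/2}/\log k.$$
Thus $\prod R_k$ has bounded moments of every order, and it tends to one in probability by (B.7).

Suppose the chain stops below $x^\circ$ at index $i$. Let $k>i$ be the smallest index with $x_k=1/2$. Between $k$ and $i$, a one is removed with probability at most $x^\circ$, if $k_*$ is large. Yet more than $x^\circ(k-i)+(1/2-x^\circ)k$ ones are removed. Azuma's inequality, summed over $k$, gives
$$\mathbb P(k_0=i,\ x_{k_0}<x^\circ)\le Ce^{-\kappa i}.\tag{B.8}$$
With (B.7), this shows that $x_{k_0}=1$ with probability tending to one.

*Step 3: the energy.* We have $h\le G\le h(1)$ and $h(1)-h\le Cq\bar x$. Hence (A.3) gives $|G'|\le C$ and $|G''|\le C/\bar x$. By (A.3) again, the conditional mean of $kG(x_k)-(k-1)G(x_{k-1})$ is $h(x_k)+O(k^{-1}\log k)$. Thus
$$T_l^c-T_{k_0}^c=lG(1/2)-k_0G(x_{k_0})+M_l+O(\log^2l),$$
where $M_l$ is a sum of bounded martingale differences.

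The usual fluid limit, by Doob's and Gronwall's inequalities, gives $x_{\lceil sl\rceil}\to r(s)$ for $0<s\le1$. So the bracket of $M_l$, divided by $l$, tends to $\int_0^1G'(r)^2u(r)\{1-u(r)\}\,ds$. Consequently $M_l/\sqrt l$ is asymptotically normal. It is also uniformly sub-Gaussian.

*Step 4: assembly.* For $\vartheta=\vartheta_0+\epsilon'$, the change of measure gives
$$\Lambda_\vartheta(l,\tfrac12)=\tilde\Lambda(l,\tfrac12)\,e^{\epsilon'lG(1/2)}\,\mathbb E\Big[e^{\epsilon'M_l+O(|\epsilon'|\log^2l)}\,\Omega\prod R_k\Big],$$
where $\Omega=e^{-\epsilon'k_0G}\Lambda_\vartheta/\tilde\Lambda$ is evaluated at the stopping state.

If $x_{k_0}=1$, then
$$T_{k_0}^c=h(1)\{k_0-c\log k_0+c\,\Gamma'(1+c)/\Gamma(1+c)+o(1)\}.$$
Apart from a factor $e^{O(|\epsilon'|\log l)}$, $\Omega$ is then at most $C\sqrt{\log k_0}$. By (B.6) it is asymptotic to $Q_c\mathcal J^{\alpha_c}\sqrt{\log k_0}$ as $k_0\to\infty$ and $t\to\eta$.

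If $x_{k_0}<x^\circ$, apply Lemma B.1 at $\vartheta_0-\delta$ for a small fixed $\delta$. Since $T_k^c\le Ck$ and $\mathbb P(x_k=x)\ge e^{-kh(x)}/(k+1)$, we get $\Omega\le C_\delta e^{C\delta k_0}$ for $|\epsilon'|\le\delta$. By (B.8), this part of $\Omega$ is bounded in $L^2$. If $k_0=k_*$, then $\Omega$ is bounded.

Now multiply by $\mathbb P(x_l=1/2)W_lH_l$. Use Stirling's formula, $H_l\to1-2u(1/2)$, a second-order expansion of $g(1/2)$ in $\vartheta$, and (A.3). The result is
$$K_c^{(l)}(t,\vartheta)=2Q_c\mathcal J^{\alpha_c(\eta)}\,l^{\alpha_c(t)-1}\sqrt{\log l}\;e^{\epsilon'\mathcal J_tl}\,\Xi.$$
Hölder's inequality gives $\Xi\le Ce^{C\epsilon'^2l}$. Steps 2 and 3 give $\Xi\sim e^{\sigma^2\epsilon'^2l/2}$ when $l\to\infty$, $t\to\eta$ and $\epsilon'^2l=O(1)$, with $\sigma^2$ independent of $c$. Finally, Lemma A.1 gives $\epsilon'=\epsilon-b'(\eta)\tau+o(\tau)$, and $\mathcal J_t$ and $\alpha_c(t)$ change by $O(|\tau|)$. This proves (B.2)–(B.4). $\square$

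**Corollary B.3.** *Normalize the weight $e^{\vartheta T_m^c}\widehat W_m$ to a probability, restricting it to $\{L=l\}$ in the killed setting. In the free setting, or if $l=o(N)$, then $x_{\lceil sN\rceil}-t\to0$. If $\vartheta=b$, $t-\eta=O(1/N)$ and $l/N\to s_0>0$, then $x_{\lceil sN\rceil}\to r(s/s_0)$. Both limits hold in probability, locally uniformly in $s>0$.*

*Proof.* These laws have uniformly integrable densities relative to the chains above. The second limit is their fluid limit. For the first, $|u-t|\le\theta|x-t|$ with some $\theta\in(1/2,1)$. Hence $a_k=k^2\mathbb E(x_k-t)^2$ satisfies $a_{k+1}\le(1+2\theta/k)a_k+C\log(k+1)$ under the forward chain. It follows that $\mathbb E(x_k-t)^2\le C\{(l+1)/k\}^{2-2\theta}$. $\square$

## Appendix C. The fixed-split density

### C.1 Bernoulli ends and a Gaussian middle

Attach iid uniform times $U_i$ to the ranks $i=1,\ldots,n$, and order the observations by these times. Put $B_i=\mathbf 1(U_i\le t)$, $k(t)=\sum_iB_i$ and $\underline l=l\wedge(n-l)$. Define
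$$T(t)=\sum_{l=1}^{n-1}\omega_lh_t(x_l)$$
as follows, with $h_t=0$ outside $[0,1]$.

- For $l\le m$, $x_l$ is the mean of the first $l$ labels and $\omega_l=l/(l-1/2)$.
- For $l\ge n-m$, $x_l$ is the mean of the last $\underline l$ labels and $\omega_l=\underline l/(\underline l+1/2)$.
- Otherwise, $x_l-t$ is the mean of the first $l$ labels minus the mean of the others, and $\omega_l=1$.

The two ends contribute independent variables $T_m^-$ and $T_m^+$. Let $Z_\pm$ be their values of $Z_m$.

Consider the condition
$$\text{for every }l,\text{ the first }l\text{ and the last }l\text{ labels each sum to within }N\sqrt l\text{ of }lt.\tag{C.1}$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, it holds for all $t$ outside an event of probability $e^{-\kappa N^2}$. Under (C.1), expand the middle entropies to second order. This gives, for $t$ bounded away from 0 and 1,
$$|T_{n,k(t)}-T(t)|\le CN^3(m^{-1/2}+mn^{-1/2})\le n^{-1/9}.\tag{C.2}$$

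The sums $k(x_k-t)$ move by at most one per step, and $h\ge2(x-t)^2$. Looking at the last $l|x_l-t|/2$ steps before $l$ therefore gives
$$T_l^c\ge\kappa\,l|x_l-t|^3.\tag{C.3}$$

Let $R=2\log(n/m-1)$. Let $Z$ be the stationary Gaussian process on $[0,R]$ with covariance $e^{-|s-s'|/2}$, conditioned on $Z(0)=Z_-$ and $Z(R)=-Z_+$. Put
$$Y=\frac12\int_0^RZ^2,\qquad T^{\rm G}=T_m^-+T_m^++Y.$$

**Lemma C.1.** *The following hold uniformly for $t$ and $\vartheta$ in compact subsets of $(0,1)$ and $(0,1/4)$.*

*(i) There is a coupling with $|T(t)-T^{\rm G}|\le n^{-1/9}$ outside probability $e^{-\kappa N^2}$.*

*(ii) If $|Z_\pm|\le N^2$, then*
$$\mathbb E(e^{\vartheta Y}\mid Z_\pm)\sim(1-4\vartheta)^{1/4}(n/m)^\lambda e^{\lambda(Z_-^2+Z_+^2)/2}.$$
*After tilting by $e^{\vartheta Y}$, the conditional density of $Y$ is at most $C/\sqrt N$, and its derivative is $O(1/N)$.*

*(iii) For every $A$ there is $C_0$ such that $T(t)\le C_0N$ for all $t\in[\eta/2,1-\eta/2]$, outside probability $n^{-A}$.*

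*Proof.* (i) Sakhanenko's theorem (see Zaitsev, 2002, Theorem 1) couples the partial sums of $n$ independent centered variables bounded by one with Gaussian partial sums of the same variances. The maximal difference $\Delta$ satisfies $\mathbb Ee^{\kappa\Delta}\le1+C\sqrt n$, with absolute constants.

Apply this to the middle labels. Outside probability $e^{-\kappa N^2}$, the process $v^{-1/2}\sum_{i\le l}(B_i-k(t)/n)$ is then within $CN^2$ of a Brownian bridge on $[m,n-m]$ with end values $\pm Z_\mp\sqrt{m(1-m/n)}$. Dividing this bridge by $\sqrt{l(1-l/n)}$ and using the time $\log\{l/(n-l)\}$ gives $Z$. The error in the statistic is $O(N^3m^{-1/2})$.

(ii) The function $e^{\lambda x^2/2}$ is an eigenfunction of $\frac12(\partial^2-x\partial+\vartheta x^2)$ with eigenvalue $\lambda/2$. The associated change of measure replaces the drift $-x/2$ by $-(1-2\lambda)x/2$. The ratio of the two Gaussian transition densities gives the formula.

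The tilted bridge is Gaussian with covariance eigenvalues $(\pi^2i^2/R^2+1/4-\vartheta)^{-1}$, $i\ge1$. So the characteristic function of $Y$ at $s$ has modulus at most $(1+\kappa s^2)^{-\lfloor R\rfloor/4}$. Integration gives both bounds.

(iii) At a fixed $t$, use (i), (ii), Lemma B.1 and Markov's inequality with a small $\vartheta$. For $t=k/n$ we have $\mathbb P\{k(t)=k\}\ge1/(n+1)$, so (C.2) transfers the bound to each $T_{n,k}$. Sum over $k$ and apply (C.2) again. $\square$

### C.2 Integration over the split

It suffices to prove the theorem along subsequences. We therefore assume that $y_n\to y\in(1,\infty)$, that $\zeta_n\to\zeta$, and that $\Delta_n=\sqrt N(y_n-y_*)$ has a limit in $[-\infty,\infty]$. Let $|\eta_n-\eta|\le n^{-1/3}$.

Give $t$ the measure $2\,dt/v$ on $[\eta_n,1/2]$, and restrict to $|Z_\pm|\le N^2$. Let $\varrho$ be the resulting density of $V=T^{\rm G}-d(t,y)$. The factor two accounts for the symmetry $t\leftrightarrow1-t$. Continuity of $d$ is proved independently in Lemma D.2.

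The *profile* of a configuration consists of $t$ and the means of the first and of the last $\lceil sN\rceil\wedge m$ labels, as functions of $s>0$. We use a metric for locally uniform convergence. If $y\le y_*$, let $\mathcal P$ be the set of constant profiles $(t,t,t)$. If $y>y_*$, let
$$\mathcal P=\{(\eta,r(\cdot/s_-),r(\cdot/s_+)):\ s_\pm\ge0,\ \mathcal J(s_-+s_+)=y-y_*\},\qquad r(\cdot/0)=\eta.$$

**Proposition C.2.**

*(i) $pN\mathfrak m(y)\varrho(Ny_n)\sim\mathcal C_{n,p}$, and $\log\mathcal C_{n,p}=O(\log N)$.*

*(ii) For $a=O(\log N)$, $\varrho(Ny_n+a)\sim e^{-\zeta_na}\varrho(Ny_n)$. For $a=O(N)$, $p\varrho(Ny_n+a)\le N^Ce^{-\zeta_na}$.*

*(iii) For $a=O(\log N)$ and fixed $\delta>0$, a vanishing fraction of $\varrho(Ny_n+a)$ comes from profiles farther than $\delta$ from $\mathcal P$, or from $t\ge1/2-N^{-1/2}$.*

*Proof.* Let $E$ be a set of values of $t$ and the end labels. Write $\varrho_E$ for its part of $\varrho$, and $M_E(\vartheta)=\int e^{\vartheta z}\varrho_E(z)\,dz$. Lemma C.1(ii) gives
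$$\varrho_E(z)\le CN^{-1/2}M_E(\vartheta)e^{-\vartheta z}.\tag{C.4}$$
It also shows that the tilted densities of $(V-z_n)/\sqrt N$ are equicontinuous, for any centering $z_n$. Suppose their moment generating functions converge near zero to that of a density $f_\infty$. The densities then converge uniformly, that is,
$$\varrho_E(z)=N^{-1/2}M_E(\vartheta)e^{-\vartheta z}\{f_\infty((z-z_n)/\sqrt N)+o(1)\}.\tag{C.5}$$

*Classes.* Suppose $y\ge y_*$, and fix a small $\tau_0$. A configuration with $t\le\eta+\tau_0$ has *class* $l=L_-+L_+$, the sum of the last ties at its two ends. All other configurations have class zero. By (C.3), only classes $l\le CN$ contribute to $\varrho$ at levels $O(N)$. We may thus discard the classes above $N^2$.

Let $\Theta_l(\vartheta)$ be the part of $\Theta(\vartheta,y)$ in class $l$, obtained from $K_c=\sum_lK_c^{(l)}$. Put $\nu_l=\Theta_l(b)$. Multiply (B.3) or (B.4) for the two ends, integrate over $\tau$, and use Lemma C.1(ii). The transform of class $l$ satisfies
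$$\begin{aligned}e^{-N\lambda(b+\epsilon)}M_l(b+\epsilon)&\le C\nu_le^{(\epsilon\mathcal J+C\epsilon^2)l}&&(|\epsilon|\text{ small}),\\e^{-N\lambda(b+\epsilon)}M_l(b+\epsilon)&\sim\nu_le^{(\epsilon\mathcal J+\sigma^2\epsilon^2/2)l}&&(\epsilon\to0,\ \epsilon^2l=O(1)).\end{aligned}\tag{C.6}$$
The same relations hold for $\Theta_l(b+\epsilon)$.

For large $l$, the integral over $\tau$ contributes the factor $1/\{b'(\eta)\mathcal Jl\}$. Also $\alpha_->0$, and (B.2) gives
$$\sum_ik_-(l-i)k_+(i)\sim2\mathcal JP_-P_+(\mathcal Jl)^{\alpha-1}(\log l)^\beta/\Gamma(\alpha).$$
For $\alpha_+>0$ this is a beta integral. For $\alpha_+\le0$ the sum is asymptotic to $k_-(l)\sum_{i\le l}k_+(i)$. When $\alpha_+<0$, (B.3) shows that $\sum_ik_+(i)=K_+(\eta,b-)$. Consequently
$$\nu_l\sim2\mathcal J\,w_y(\mathcal Jl).$$

Let $\nu$ put mass $\nu_l$ at $\mathcal Jl$ for even $l$. Its total mass is $\Theta(b,y)$. If $y=y_*$, it follows that $\nu[0,z]\sim\mu[0,z]$, and both are regularly varying with index $\alpha'=(\alpha-1)\vee0$.

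Write $\hat\nu$ and $\hat\mu$ for the Laplace transforms and $M=\sum_lM_l$. For $y=y_*$ and $\kappa N^{-1/2}\le\epsilon\to0$,
$$e^{-N\lambda(b-\epsilon)}M(b-\epsilon)\sim\Theta(b-\epsilon,y)\sim\hat\nu(\epsilon)\sim\hat\mu(\epsilon).\tag{C.7}$$
Indeed, use the second line of (C.6) for $l\le\epsilon^{-3/2}$, the first line for larger $l$, and Karamata's theorem. The common equivalent is regularly varying with index $-\alpha'$.

If $y<y_*$, no classes are needed. Lemmas B.1 and C.1 show that the full transform satisfies $M(\vartheta)\sim e^{N\lambda(\vartheta)}\Theta(\vartheta,y)$ near $\zeta$.

*Case 1: $\Delta_n\to-\infty$.* Here $\lambda'(\zeta_n)=y_n$ and $\sqrt N(b-\zeta_n)\to\infty$. So $\Theta$ is asymptotically constant on $\zeta_n+O(N^{-1/2})$. Apply (C.5) at $\zeta_n$, with a centered normal limit of variance $\lambda''(\zeta)=2y^3$. This gives
$$\varrho(Ny_n+a)\sim\Theta(\zeta_n,y)\,\mathfrak g_N(Ny_n)\,e^{-\zeta_na}.$$

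*Case 2: $\Delta_n$ converges.* Tilt by $\vartheta=b-N^{-1/2}$ and center at $Ny_n$. By (C.7), the limit is a normal law convolved with a gamma law of shape $\alpha'$, degenerate if $\alpha'=0$. Thus $f_\infty(0)>0$, and
$$\varrho(Ny_n+a)\sim f_\infty(0)N^{-1/2}\hat\nu(N^{-1/2})\,e^{N\lambda(\vartheta)-\vartheta Ny_n}e^{-\zeta_na}.$$

*Case 3: $\Delta_n\to\infty$.* Now $\zeta_n=b$ and $e^{N\lambda(b)-bNy_n}=1/p$. Put $D=\Delta_n\sqrt N$. In (C.4) and (C.6), take $\epsilon$ to be a small multiple of $(D+a-\mathcal Jl)/N$. This gives
$$pe^{ba}\varrho_l(Ny_n+a)\le C\nu_lN^{-1/2}e^{-\kappa(D+a-\mathcal Jl)^2/N}.\tag{C.8}$$

When $\mathcal Jl=D+O(\sqrt N)$, apply (C.5) at $b$. It identifies the left side asymptotically as $\nu_l$ times the centered normal density of variance $N\lambda''(b)+\sigma^2D/\mathcal J$, evaluated at $D-\mathcal Jl$. By dominated convergence, the classes with $\mathcal Jl\ge D/2$ therefore sum to $w_y(D)\{1+o(1)\}$.

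If $\Delta_n>\log N$, (C.8) makes all other classes negligible. Otherwise put $z_0=\sqrt N/\Delta_n^2$. The classes with $z_0<\mathcal Jl<D/2$ contribute at most $C\Delta_n^Ce^{-\kappa\Delta_n^2}w_y(D)$.

For $\mathcal Jl\le z_0$, tilt by the solution of $\lambda'(\vartheta)=y_n$. Then $(\vartheta-b)z_0\to0$. By (C.6), the transform of these classes is asymptotic to $e^{N\lambda}\nu[0,z_0]$ within $O(N^{-1/2})$ of $\vartheta$. Applying (C.5) and adding the positive contributions, we obtain
$$e^{ba}\varrho(Ny_n+a)\sim w_y(D)/p+\nu[0,z_0]\,\mathfrak g_N(Ny_n)\,\mathbf 1(\Delta_n\le\log N).$$

*Comparison with (2).* Cases 1 and 3 give the first and third lines of (2). For the second line, recall the inverse Gaussian transform $\int e^{\vartheta z}\mathfrak g_N(z)\,dz=e^{N\lambda(\vartheta)}$. The tilted kernel has the two density bounds of Lemma C.1(ii). Thus $\int e^{-bz}\mathfrak g_N(\cdot-z)\mu(dz)$ is a mixture satisfying (C.4)–(C.7), with $\mu$ in place of $\nu$ and $\sigma=0$. When $y=y_*$, the three cases give it the same equivalent as $\varrho$.

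All three formulas give $\log\{p\varrho(Ny_n)\}=O(\log N)$. This proves (i) and the first part of (ii). The second part is (C.4) at $\vartheta=\zeta_n$.

For (iii), (C.4) shows that a set of vanishing tilted probability is negligible in each application of (C.5). When $y\le y_*$, the relevant classes are $o(N)$ under the tilt. When $y>y_*$, they have $\mathcal Jl/N\to y-y_*$, and $N(t-\eta)$ is tight by (B.3). Corollary B.3 now gives the assertion about profiles. Values $t\ge1/2-N^{-1/2}$ have vanishing tilted probability by Lemma B.1. $\square$

## Appendix D. The scan and the null moments

### D.1 Local dynamics

Use the time $z=N\log\{t/(1-t)\}$. The state $(t,B)$ is Markov, and each zero label becomes one at rate $t/N$.

Call a state *admissible* if (C.1) holds and $T\le C_0N$. Call it *regular* if its conditional probability of meeting an inadmissible state, now or before $t=1-\eta/2$, is at most $1/n$. By Lemma C.1(iii) and Doob's inequality, all states on the path are regular outside probability $n^{-A}$, with $A$ as large as we wish. We discard this exception and stop all processes at the first inadmissible state.

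A sequence of regular states is *typical* if $T/N\to y$ and the distance of its profile from $\mathcal P$ tends to zero.

**Lemma D.1.** *Start from a regular state, and let $\xi_n(z)$ be the increment of $T$ after time $z$.*

*(i) With probability at least $\kappa$, $\xi_n\ge-C$ on $[0,1]$. On bounded time intervals the profile moves by $o_{\mathbb P}(1)$.*

*(ii) From typical states, $\mathbb P\{\xi_n(z)>-\kappa z\text{ for some }z\ge H\}\le C/H+o(1)$.*

*(iii) From typical states, $\xi_n$ is tight in the Skorokhod topology. Every limit is a Lévy process with no negative jumps, mean $-\mathfrak m(y)$ and variance at most $C$ per unit time.*

*Proof.* Write $x_l=t+\sum_i\phi_{li}(B_i-t)$, where
$$|\phi_{li}|\le\mathbf 1(i\le l)/l+\mathbf 1(i>l)/(n-l).$$
By (C.1) and (C.3), admissible states satisfy
$$|x_l-t|\le C(N/\underline l)^{1/3}.\tag{D.1}$$

Fix a large $S$. Call the terms with $\underline l>SN$ *far*, and let $T_{>S}$ be their sum. Let $T^+$ evolve like $T$, except that its jump when label $i$ flips is
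$$J_i=\sum_l\omega_l\int_{x_l}^{x_l+\phi_{li}}\max(h',-1).$$
The truncation does not affect far terms, and the increments of $T^+$ dominate those of $T$.

*Drift.* Put $\psi(x)=t\bar x\max\{h'(x),-1\}-(x-t)$. This function is continuous and nonpositive, and $\psi+h=O(|x-t|^3)$. Use $v\,\partial_th=t-x$ and
$$\sum_i(1-B_i)\phi_{li}=(1-t)\sum_i\phi_{li}-(x_l-t).$$
The first-order part of the generator applied to the $l$th term is then $\omega_l\psi(x_l)/N$.

The second-order part is $O(1/(N\underline l))$, because the truncated slope has derivative at most $C/\bar x$. For $\underline l\ge N^3$, (C.1) shows that it equals $\{1+o(1)\}\sum_i\phi_{li}^2/(2N)$. These terms sum to $1+o(1)$. Hence
$$\begin{aligned}\operatorname{drift}T^+&=1+N^{-1}\textstyle\sum_l\omega_l\psi(x_l)+o(1)\le\operatorname{drift}T_{>S}+o(1),\\\operatorname{drift}T_{>S}&=1-T_{>S}/N+O(S^{-1/3})+o(1).\end{aligned}\tag{D.2}$$

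*Variance.* The far part of $J_i$ is $\sum_l\omega_l\phi_{li}\{h'(x_l)+O(1/\underline l)\}$. Hardy's inequality gives
$$\sum_i\Big(\sum_l|\phi_{li}a_l|\Big)^2\le16\sum_la_l^2.\tag{D.3}$$
So the squares of the far parts sum to at most $C(T+1)$. For the $j$th zero from either end, the remaining part of $J_i$ is at most $C\log^2(eSN/j)$ in modulus, and vanishes if $j>SN$. Thus $\sum_{B_i=0}J_i^2\le CN$. Both $T^+$ and $T_{>S}$ have bounded drift and bounded variance per unit time.

(i) With probability bounded below, none of the $2SN$ extreme labels flips in unit time. The terms that are not far then change by $O(1)$. Doob's inequality controls $T_{>S}$. The profile assertion holds because only $O_{\mathbb P}(1)$ of any $O(N)$ labels flip.

(ii) Initially $T_{>S}/N\ge y\wedge y_*-o(1)$, and $y\wedge y_*>1$. The whole time range has length $O(N)$, so the martingale part of $T_{>S}$ is $O_{\mathbb P}(\sqrt N)$. By (D.2), uniformly in $z$,
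$$T_{>S}/N-1\ge(y\wedge y_*-1)e^{-z/N}-CS^{-1/3}-o_{\mathbb P}(1).$$
For large $S$, the drift of $T^+$ therefore stays below $-2\kappa$ with probability tending to one. Apply Doob's inequality on each interval $[2^iH,2^{i+1}H]$ and sum.

(iii) Write $\psi=-h+(\psi+h)$ in (D.2). By (D.1), the far terms of $\psi+h$ contribute $O(S^{-1/3})$. The other terms are Riemann sums along the profile. Letting $S\to\infty$ shows that the drift of $T^+$ tends to $1-y$ if $y\le y_*$, and otherwise to
$$1-y+(s_-+s_+)(\mathcal D+\mathcal J).$$
In both cases the limit is $-\mathfrak m(y)$. This persists on bounded time intervals.

The truncation affects only flips of the $o(N)$ most extreme labels. So $T$ and $T^+$ have the same increments with probability tending to one.

We next freeze the jumps. At bounded times,
$$N^{-1}\sum_{B_i(z)=0}\{J_i(z)-J_i(0)\}^2\to0\quad\text{in probability}.$$
For the far parts this follows from (D.3), since the change in $x_l-t$ has mean square $O\{1/(N\underline l)+(x_l-t)^2/N^2\}$. For the remaining parts, the change vanishes when $j\ge\delta N$, because the relevant $x_l$ are bounded away from one. The bound $C\log^2(eSN/j)$ then lets us send $\delta$ to zero.

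We may thus replace $J_i(z)$ by $J_i(0)$ in the martingale part. Replacing each flip by a Poisson process of the initial rate $t/N$ costs a further $O(1/N)$ in mean square. The result is a centered compound Poisson process with bounded variance. Such processes are tight, and their limits are centered Lévy processes.

Finally, profiles in $\mathcal P$ never fall below $t$. With (D.1), this gives $J_i\ge-o(1)$ for labels at distance at least $\delta N$ from the ends. The other labels have total rate at most $2\delta$. Hence the limits have no negative jumps. $\square$

### D.2 Null moments

**Lemma D.2.** *The series $m_0$ and $v_0$ converge locally uniformly. Uniformly over the trimmed splits,*
$$\mathbb ET_{n,k}=N+m_0(k/n)+o(1),\qquad\operatorname{Var}T_{n,k}=2N+v_0(k/n)+o(1).$$

*Proof.* Let $t=k/n$. Under (C.1), $k(t')=k$ for some $t'$ within $n^{-1/3}$ of $t$. An end label flips in this window with probability $O(n^{-1/12})$. Otherwise $T$ moves like $T^+$, whose drift and variance are bounded. Together with (C.2) and Lemma C.1, this gives $\|T_{n,k}-T^{\rm G}\|_2\le n^{-\kappa}$.

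Taylor's formula gives $\|\Phi_l-Z_l^2/2\|_2=O(l^{-1/2})$. For $l\le k$, the conditional mean of $Z_k^2$ given the first $l$ labels is $(l/k)Z_l^2$ plus a constant. Therefore
$$\operatorname{Cov}(\Phi_l,Z_k^2/2)=\frac lk\Big\{\frac12+O(l^{-1/2})\Big\},\qquad\operatorname{Cov}(\Phi_l,\Phi_k)=\frac l{2k}+O(k^{-1/2}).$$
So both series converge absolutely and locally uniformly. Summing harmonic series gives
$$\sum_c\mathbb ET_m^c=\log m+m_0+o(1),\quad\sum_c\operatorname{Var}T_m^c=2\log m+v_0-1+o(1),\quad\operatorname{Cov}(T_m^c,Z_m^2/2)\to\tfrac12.$$

The first four moments of $Z_\pm$ are Gaussian up to $O(m^{-1/2})$. Hence $\mathbb EY=R/2$ and $\operatorname{Var}Y=R-1+o(1)$, as for the stationary process. Moreover, $\mathbb E(Y\mid Z_\pm)$ is a constant plus $(Z_-^2+Z_+^2)/2$, up to $n^{-\kappa}$ in $L^2$. Adding the terms and using $R=2N-2\log m+o(1)$ proves the lemma. $\square$

### D.3 The scan tail as density times drift

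Let $\xi$ be a Lévy process started at zero, with no negative jumps and mean $-\mathfrak m<0$. Its expected occupation measure is
$$\mathbb E\int_0^\infty\mathbf 1\{\xi(z)\in da\}\,dz=\mathfrak m^{-1}\mathbb P(\sup\xi\ge a)\,da.\tag{D.4}$$
This is Corollary 8.9 of Kyprianou (2014), applied to $-\xi$ with the killing rate sent to zero. It is immediate for a pure drift. The density never exceeds $1/\mathfrak m$, and it equals $1/\mathfrak m$ below the starting point.

**Proposition D.3.** *Let $a_n=O(\log N)$, and put $X=T(t)-d(t,y)-Ny_n-a_n$ on $[\eta_n,1-\eta_n]$. Then*
$$\mathbb P(\sup X>0)\sim N\mathfrak m(y)\,\varrho(Ny_n+a_n).$$

*Proof.* Put $I=N\varrho(Ny_n+a_n)/2$ and $\mathfrak m=\mathfrak m(y)$. The half $t\le1/2$ corresponds to $z\le0$. For continuous, compactly supported $f\ge0$, Lemma C.1 and Proposition C.2 give
$$\int_{z\le0}\mathbb Ef(X)\,dz=I\Big\{\int f(a)e^{-\zeta a}da+o(1)\Big\},\qquad\int_{z\le0}\mathbb P(X\ge a)\,dz\le\{Ce^{-\zeta a}+o(1)\}I.\tag{D.5}$$
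Profiles at a fixed distance from $\mathcal P$ contribute $o(I)$ to these integrals. So do the times $|z|\le H$, by Proposition C.2(iii) and symmetry.

Let $\tau$ and $\tau'$ be the infimum and supremum of $\{z:X(z)>0\}$, and put $\mathcal E=\{\tau\le0\}$. Apply Lemma D.1(i) at $\tau$ and compare with (D.5). This gives
$$\mathbb P\{\mathcal E,\ X(\tau)\ge a\}\le\{Ce^{-\zeta a}+o(1)\}I.\tag{D.6}$$
In particular $\mathbb P(\mathcal E)=O(I)$. The same comparison shows that on $\mathcal E$, outside probability $o(I)$, the state at $\tau$ is typical and $\tau<-H$. Lemma D.1(ii) and (D.6) now give
$$\lim_{H\to\infty}\limsup_nI^{-1}\mathbb P(\mathcal E,\ \tau'>\tau+H)=0.\tag{D.7}$$

*Upper bound.* Take $f$ with integral one and support in $[-\delta,0]$. Start from a typical state with $0\le X(\tau)\le a$. By Lemma D.1(iii) and (D.4), the conditional mean of $\int_\tau^{\tau+H}f(X)$ is at least $(1-C/H)/\mathfrak m-o(1)$ for large $H$. Here the occupation after time $H$ is bounded by Doob's inequality and (D.4). Use (D.5) and (D.6), and let $H\to\infty$, $a\to\infty$ and $\delta\to0$ in turn. We obtain $\limsup\mathbb P(\mathcal E)/I\le\mathfrak m$.

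*Lower bound.* Take $f$ with integral one and support in $[0,\delta]$, and put
$$\mathcal V=\int_{z\le0}f(X(z))\,\mathbf 1(\tau'\le z+H)\,dz.$$
The integrand vanishes outside $[\tau'-H,\tau']$, so $\mathcal V\le H\|f\|_\infty\mathbf 1_{\mathcal E}$. By (D.5) and Lemma D.1(ii),
$$\mathbb E\mathcal V\ge\{e^{-\zeta\delta}-C/H-o(1)\}I.$$
On the other hand, $\mathcal V\le\int_\tau^{\tau+H'}f(X)$ unless $\tau'>\tau+H'$. From a typical state with $X(\tau)\le a$, this integral has conditional mean at most $1/\mathfrak m+o(1)$. Since $\mathcal V$ is bounded, (D.6) and (D.7) allow $a,H'\to\infty$. Hence $\mathbb E\mathcal V\le\mathbb P(\mathcal E)/\mathfrak m+o(I)$. Letting $H\to\infty$ and $\delta\to0$ gives $\mathbb P(\mathcal E)\sim\mathfrak mI$.

The half $t\ge1/2$ has the same exceedance probability by symmetry. Both halves contain an exceedance with probability $o(I)$, by (D.7) and because $\tau<-H$ outside probability $o(I)$. $\square$

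## Appendix E. Proof of Theorem 2.2

Let $E_j=\{\mathcal M_{j,n}>\mathfrak b_{n,p}+\mathfrak a_{n,p}x\}$ and $a_n=(x+\log\mathcal C_{n,p})/\zeta_n$. Proposition C.2 gives $a_n=O(\log N)$. By Lemma D.2, the corresponding threshold for $T_{n,k}$ is
$$Ny_n+a_n+d(k/n,y)+o(1),$$
uniformly in $k$.

Under (C.1), the set of trimmed splits lies between the ranges of $k(t)$ for $\eta_n=\eta+n^{-1/3}$ and for $\eta_n=\eta-n^{-1/3}$. Therefore (C.2) and Propositions D.3 and C.2 give
$$\pi_n:=\mathbb P(E_j)\sim N\mathfrak m(y)\varrho(Ny_n)e^{-\zeta_na_n}\sim e^{-x}/p.$$

Each $E_j$ depends only on the $j$th column of normal scores. Theorem 1 of Chen, Dafnis and Paouris (2015), applied to indicators, states the following for positive $\theta_j$. If the correlation matrix of an index set $J$ is at most $\operatorname{diag}(\theta_j)$ in the semidefinite order, then
$$\mathbb P\Big(\bigcap_{j\in J}E_j\Big)\le\prod_{j\in J}\mathbb P(E_j)^{1/\theta_j}.$$
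If it is at least $\operatorname{diag}(\theta_j)$, the reverse inequality holds.

Fix $k\ge1$. There are $p^k\{1+o(1)\}$ ordered $k$-tuples containing no two neighbors. For these, take $\theta_j=1\pm\delta_p$. Since $\delta_p\log p\to0$, their intersection probabilities are uniformly asymptotic to $\pi_n^k$.

Now consider a tuple of distinct indices whose neighbor graph has $i<k$ components. There are $O(p^iD_p^k)$ such tuples. Keep one neighboring pair and one index from each other component. Take $\theta_j=1+\rho_\star+\delta_p$ on the pair and $\theta_j=1+\delta_p$ elsewhere. The matrix condition holds by diagonal dominance. These tuples therefore contribute at most $p^{1-2/(1+\rho_\star)+o(1)}$ in total, which tends to zero.

Thus the $k$th factorial moment of $\sum_j\mathbf 1(E_j)$ tends to $e^{-kx}$ for every $k$. The count converges to a Poisson variable with mean $e^{-x}$, and its probability of being zero tends to $\exp(-e^{-x})$. $\square$
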